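# A Short Proof of the Phase-Dependent Two-Point Resolution Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu and Wang recently showed how the relative phase of two point sources in one Rayleigh window affects the separation needed to count and locate them from a single band-limited snapshot with bounded noise. Their result consists of seven theorems, proved regime by regime. In this paper, we give a short, self-contained proof of all seven, with the same or better constants. It rests on two elementary lemmas that hold for every phase: one tests the data against a real product of sines, and the other matches at most two moments. As in the original proofs, the lower bounds concern worst-case noise and do not confine the competing measure to the window. The exact threshold for equal, nearly opposite amplitudes is proved under an explicit condition, which holds in the original asymptotic regime at small noise. The same argument gives bounds for location estimation that match up to an absolute constant at every phase and amplitude ratio.

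**Index Terms.** Super-resolution, two-point resolution, relative phase, source-number detection, location estimation.

## I. Introduction

Spectral super-resolution asks for the positions of point sources that are closer together than the Rayleigh length, given only noisy low-frequency data. The first nontrivial case has two sources, as when a radar receives a direct echo together with a reflection. The two amplitudes are then complex, and their relative phase helps to decide whether the pair can be resolved.

He, Liu and Wang [1] quantified this effect. Let $\varepsilon$ be the ratio of the noise level to the weaker amplitude. For sources in phase, the required separation has order $\varepsilon^{1/2}$ for source-number detection and $\varepsilon^{1/3}$ for location estimation. For a fixed relative phase other than $0$ or $\pi$, these orders improve to $\varepsilon$ and $\varepsilon^{1/2}$. We show that their explicit bounds can be derived without treating the regimes separately.

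### A. Related Work

The stability of super-resolution was studied by Donoho [2] for sources on a grid, and by Batenkov, Goldman and Yomdin [3] for clusters off the grid. Liu and Zhang [4] developed the computational resolution limit (CRL) for detection and localization. Liu and Ammari [5] sharpened its estimates through location–amplitude identities, which they obtained by inverting Vandermonde matrices.

The only proof of the phase-dependent bounds that we know of is the one in [1]. Its upper bounds start from the identities of [5]. For complex sources, it then expands squared moduli for detection, eliminates a common term between two identities for localization, and splits the phase range into subregimes. Its lower bounds use separate constructions for the separate regimes, one of which needs numerical Taylor estimates on three intervals.

The role of the phase is also known under Gaussian noise. Yau and Bresler [6] identified the best and worst phases for the Cramér–Rao bound. Wen, Lu, Jiang and Chui [7] showed that the efficient Fisher information for locating one of two close sources has order $d^2(d^2+t^2)$, where $d$ is the separation and $t$ is the distance of the relative phase from $\pi\mathbb Z$. This is a statistical counterpart of Corollary II.3 below. Their results concern Bayes risk at small separation and do not supply the constants of [1].

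Our tools are classical. Annihilating a spike train by a polynomial goes back to Prony, and trigonometric polynomials vanishing on a support are used for super-resolution in [8]. Moment matching is a standard source of lower bounds [3], [9], and Lemma A.2 is a form of the Lagrange interpolation remainder. From [1] we retain:

- the elementary inequality in the last step of Lemma A.1;
- the position of the single atom in the proof of (5);
- the two one-line examples for (6) and (9);
- the constant-modulus argument for Theorem IV.2.

### B. Our Contributions

- **One inequality for the upper bounds.** We integrate the residual against a real product of sines that vanishes on the competing support. The bandwidth left over is used to turn the relative phase away from $0$ and $\pi$. This gives the upper bounds in six of the seven theorems, with no appeal to the identities of [5]. The seventh, Theorem IV.2, has a short direct proof.

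- **One estimate for the in-phase and near-endpoint lower bounds.** A single remainder estimate, applied to two choices of nodes, replaces six constructions in [1] and all their Taylor expansions. It also improves the constants for location estimation.

- **Bounds that are uniform in the phase.** For location estimation, the resulting upper and lower bounds match up to an absolute constant. For detection, they match when the relative phase is at most $\pi/2$ or the amplitude ratio stays away from $1$.

The lower bounds are meant in the worst-case sense of Section II-B. Theorem IV.2 uses an explicit form of the asymptotic hypothesis of [1], explained in Remark IV.1.

Section II gives the model and the uniform bounds. Sections III–V state the seven theorems, numbered as in [1], and Section VI concludes. All proofs are in the appendices.

## II. Model Setting and Computational Resolution Limits

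### A. Model Setting

Write $B_\delta(x)=(x-\delta,x+\delta)$, and call $B_{\pi/(2\Omega)}(0)$ the *window*. Throughout,
$$\mu=a_1\delta_{y_1}+a_2\delta_{y_2},\qquad |a_1|=m>0,\qquad |a_2|=\beta m,\qquad \beta\ge1,$$
where $y_1\ne y_2$ lie in the window. With $\mathscr F[\mu](\omega)=\int e^{iy\omega}\,d\mu(y)$, a measurement generated by $\mu$ is a function
$$\mathbf Y(\omega)=\mathscr F[\mu](\omega)+\mathbf W(\omega),\qquad |\mathbf W(\omega)|<\sigma,\qquad |\omega|\le\Omega. \tag{1}$$

Let $\theta\in[-\pi,\pi]$ be an argument of $a_1/a_2$, and let $d=|y_1-y_2|$. We use the dimensionless quantities
$$D=d\Omega\in(0,\pi),\qquad \varepsilon=\sigma/m,\qquad t=\min\{|\theta|,\pi-|\theta|\}\in[0,\pi/2].$$
The number $t$ is denoted $|\theta|_{\min}$ in [1]. Put $b=\beta$ if $|\theta|\le\pi/2$, and $b=-\beta$ otherwise. Then, for a suitable sign,
$$a_2=b\,e^{\pm it}a_1. \tag{2}$$
Finally, let $S(x)=\sin(\min\{x,\pi/2\})$ for $x\ge0$. Any hypothesis containing an arcsine includes the requirement that the arcsine be defined.

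### B. Definitions of Computational Resolution Limits

A discrete measure $\widehat\mu$ is *$\sigma$-admissible* for $\mathbf Y$ if $|\mathscr F[\widehat\mu]-\mathbf Y|<\sigma$ on $[-\Omega,\Omega]$. It is $\sigma$-admissible for some measurement generated by $\mu$ if and only if
$$|\mathscr F[\mu-\widehat\mu](\omega)|<2\sigma,\qquad |\omega|\le\Omega. \tag{3}$$
Necessity is the triangle inequality. For sufficiency, take $\mathbf Y=\mathscr F[\mu+\widehat\mu]/2$.

**Definition II.1.** The *number is resolved* if no measure with fewer than two atoms satisfies (3). The *number is ambiguous* if some one-point measure satisfies (3).

**Definition II.2.** The *locations are resolved* if every two-point measure that is supported in the window and satisfies (3) has exactly one atom in each of $B_{d/2}(y_1)$ and $B_{d/2}(y_2)$. The *locations are ambiguous* if some two-point measure satisfies (3) and has an atom outside both intervals.

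A measure that establishes ambiguity is called a *witness*. Conditions for resolution give upper bounds on the CRLs, and conditions for ambiguity give lower bounds.

These are the conclusions proved in [1]. Upper bounds hold for every measurement, and lower bounds hold for a suitable measurement. As in [1], a witness need not be supported in the window. Ours are supported there whenever both sources are farther than $d$ from its ends, with the possible exception of the one-point witness for (5) when $-2<b<-1$.

### C. Bounds for an Arbitrary Relative Phase

**Theorem II.1.** *The number is resolved if*
$$\sin(D/2)\,S(t+D/2)\ge2(1+1/\beta)\varepsilon. \tag{4}$$
*Moreover, it is ambiguous if either of the following holds:*
$$D(D+2t)<4(1+1/b)\varepsilon, \tag{5}$$
$$\sin(D/2)<\varepsilon. \tag{6}$$
*If $a_1,a_2>0$, the witness can be chosen positive.*

**Theorem II.2.** *The locations are resolved if, for some $0<h\le1/2$,*
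$$\sin^2(hD/2)\,S\big(t+(1-2h)D\big)\ge2\varepsilon. \tag{7}$$
*Moreover, they are ambiguous if either of the following holds:*
$$D^2(D+3t)<8(3+1/b)\varepsilon, \tag{8}$$
$$\sin^2(D/2)<\varepsilon. \tag{9}$$
*If $a_1,a_2>0$, the witness can be chosen positive.*

The upper bounds can be put in the same form as (5) and (8).

**Corollary II.3.** *The number is resolved if $D(D+2t)\ge4\pi^2(1+1/\beta)\varepsilon$. The locations are resolved if $D^2(D+3t)\ge24\pi^3\varepsilon$, and ambiguous if $D^2(D+3t)<16\varepsilon$.*

For small $\varepsilon$, the critical value of $D$ for location estimation therefore has order $\min\{\varepsilon^{1/3},(\varepsilon/t)^{1/2}\}$, uniformly in $\theta$ and $\beta$. In the range $\varepsilon^{1/3}\ll t\ll1$, the upper and lower bounds of [1] differ by a factor of order $t^{-1/2}$.

## III. In-Phase (Positive) Sources

In this section $a_1,a_2>0$, so that $t=0$ and $b=\beta$.

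**Theorem III.1.** *The number is resolved if $D\ge2\arcsin\sqrt{2(1+1/\beta)\varepsilon}$. Moreover, it is ambiguous, with a positive witness, if $D<2\sqrt{(1+1/\beta)\varepsilon}$.*

**Theorem III.2.** *The locations are resolved if $D\ge3\arcsin(2\varepsilon^{1/3})$. Moreover, they are ambiguous, with a positive witness, if $D<(24\varepsilon)^{1/3}$.*

The constant $24^{1/3}>2.88$ replaces $2.25$ in [1].

## IV. Near-Endpoint Phase Regime

Here and in Section V, let $\kappa=(2+2.5/\beta)\varepsilon$.

**Theorem IV.1.** *The number is resolved if $t\le\frac{4\pi}{3}\sqrt{\kappa/2}$ and $D\ge2\pi\sqrt\kappa-t$. Moreover, it is ambiguous if $D<2\sqrt{(1+1/b)\varepsilon}-t$.*

The two signs of $b$ give the two lower bounds of [1], for $\theta$ near $0$ and near $\pm\pi$. For $b=-1$ the lower bound is empty, and the next theorem takes its place.

**Theorem IV.2.** *Suppose that $\beta=1$, $|\theta|\ge\pi/2$ and $\sin t\ge2\varepsilon$. Put*
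$$D_*=2\arcsin\frac{\varepsilon}{\cos(t/2)}.$$
*The number is resolved if $D\ge D_*$, and ambiguous if $D<D_*$.*

**Remark IV.1.** In [1] the hypothesis is the asymptotic relation $t\asymp\sqrt\varepsilon$. If $t\ge c\sqrt\varepsilon$ and $\varepsilon\le c^2/\pi^2$, then $\sin t\ge2t/\pi\ge2\varepsilon$, so that regime is covered. The proof in [1] uses $\sin((t+Ds)/2)\ge0$ for $|s|\le1$, which at $D=D_*$ requires this same condition.

**Theorem IV.3.** *The locations are resolved if $t\le1.75\pi\varepsilon^{1/3}$ and $D\ge3\pi\varepsilon^{1/3}-t/2$. Moreover, they are ambiguous if $D<(16\varepsilon)^{1/3}-t$.*

Since $16^{1/3}>2.51$, this contains both lower bounds of [1], namely $2.23\,\varepsilon^{1/3}-t$ near $0$ and $2.23(\varepsilon/\beta)^{1/3}-t$ near $\pm\pi$. The construction given there for the second case degenerates as $\beta\to1$. Ours applies to every $\beta\ge1$.

## V. Large Phase Difference

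**Theorem V.1.** *The number is resolved if*
$$D\ge\begin{cases}3\arcsin(\kappa/\sin t),&0<t<\pi/4,\\[2pt] 4\arcsin(\sqrt2\,\kappa),&\pi/4\le t\le\pi/2.\end{cases}$$
*Moreover, it is ambiguous if $D<2\arcsin\varepsilon$.*

**Theorem V.2.** *The locations are resolved if*
$$D\ge\begin{cases}6\arcsin\sqrt{2\varepsilon/\sin t},&0<t<\pi/6,\\[2pt] 8\arcsin\sqrt{2\varepsilon/\sin(t+\pi/3)},&\pi/6\le t\le\pi/2.\end{cases}$$
*Moreover, they are ambiguous if $D<2\arcsin\sqrt\varepsilon$.*

In [1] these theorems also assume $t>\frac{4\pi}{3}\sqrt{\kappa/2}$ and $t>1.75\pi\varepsilon^{1/3}$, respectively. Neither assumption is needed.

## VI. Conclusion

The upper and lower bounds come from the same pair of numbers, $a_1p(y_1)$ and $a_2p(y_2)$, where $p$ is a real function vanishing on the competing support. Because $p$ is real, the relative phase limits how well these two numbers can cancel, and this gives the upper bounds. Choosing the support so that they cancel as well as the phase allows gives the lower bounds (5) and (8). The three phase regimes of [1] reflect the relative size of the two terms in $D+2t$ and in $D+3t$.

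## Appendix A. Preliminaries

In all proofs we rescale positions and amplitudes so that $\Omega=m=1$. Then $d=D$, $\sigma=\varepsilon$, and the window is $(-\pi/2,\pi/2)$. We write $\Delta=y_1-y_2$.

**Lemma A.1.** *Let $\widehat\mu=\sum_{k=1}^n\widehat a_k\delta_{\widehat y_k}$ satisfy (3), and let $0<h\le1/n$. Then, for $j=1,2$,*
$$|a_j|\;S\big(t+(1-nh)D\big)\prod_{k=1}^n\big|\sin\big(h(y_j-\widehat y_k)\big)\big|<2\varepsilon.$$

*Proof.* The function $p(y)=\prod_k\sin(h(y-\widehat y_k))$ is real and vanishes at every $\widehat y_k$. It is a combination of exponentials $e^{i\lambda y}$ with $|\lambda|\le nh$, and the moduli of the coefficients sum to at most $1$. Hence (3) gives, for $|\omega|\le1-nh$,
$$\big|a_1p(y_1)e^{iy_1\omega}+a_2p(y_2)e^{iy_2\omega}\big|=\Big|\int p(y)e^{iy\omega}\,d(\mu-\widehat\mu)(y)\Big|<2\varepsilon.$$

The left side equals $|ue^{i\phi}+v|$, where $u=|a_1|p(y_1)$ and $v=|a_2|p(y_2)$ are real and $\phi=\theta+\Delta\omega$. Taking imaginary parts before and after multiplying by $e^{-i\phi}$ gives
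$$|ue^{i\phi}+v|\ge\max\{|u|,|v|\}\,|\sin\phi|.$$
Since $\theta\equiv\pm t\pmod\pi$, we can choose $\omega$ so that $\phi\equiv\pm\min\{t+(1-nh)D,\pi/2\}\pmod\pi$. ∎

**Lemma A.2.** *Let $\widehat y_1,\dots,\widehat y_n$ be distinct real numbers. Let $\widehat\mu$ be the measure on these points whose moments of orders $0,\dots,n-1$ equal those of $\mu$. Put $A_j=a_j\prod_{k=1}^n(y_j-\widehat y_k)$. If $A_2=-e^{\pm it}A_1$, then*
$$|\mathscr F[\mu-\widehat\mu](\omega)|\le|A_1|\,\frac{D+(n+1)t}{(n+1)!},\qquad|\omega|\le1.$$

*Proof.* The measure exists by Lagrange interpolation. For $0\le k\le n$, let
$$R_k(\omega)=\int e^{iy\omega}\prod_{l=1}^k(y-\widehat y_l)\,d(\mu-\widehat\mu)(y),$$
so that $R_0=\mathscr F[\mu-\widehat\mu]$. For $1\le k\le n$, the moment conditions give $R_{k-1}(0)=0$, and differentiation gives
$$\big(e^{-i\widehat y_k\omega}R_{k-1}\big)'=ie^{-i\widehat y_k\omega}R_k.$$
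Thus $|R_{k-1}(\omega)|\le\big|\int_0^\omega|R_k(s)|\,ds\big|$. Finally,
$$|R_n(\omega)|=|A_1e^{iy_1\omega}+A_2e^{iy_2\omega}|=|A_1|\,\big|1-e^{i(\pm t-\Delta\omega)}\big|\le|A_1|(t+D|\omega|).$$
Integrating $n$ times yields $|R_0(\omega)|\le|A_1|\big(t/n!+D/(n+1)!\big)$ for $|\omega|\le1$. ∎

Condition (3) is a strict inequality between continuous functions on a compact interval. If an amplitude of a witness constructed below happens to vanish, it may therefore be replaced by a small nonzero one.

## Appendix B. Proofs of Results in Section II

### A. Proof of Theorem II.1

Suppose that $\widehat a\delta_{\widehat y}$ satisfies (3), where $\widehat a=0$ is allowed. Apply Lemma A.1 with $n=1$ and $h=1/2$, divide by $|a_j|$, and add over $j=1,2$. Since
$$\Big|\sin\frac{y_1-\widehat y}{2}\Big|+\Big|\sin\frac{y_2-\widehat y}{2}\Big|\ge\sin\frac D2,$$
we obtain $\sin(D/2)S(t+D/2)<2(1+1/\beta)\varepsilon$. This contradicts (4).

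Next, assume (5), which forces $b\ne-1$. In Lemma A.2 take $n=1$ and $\widehat y_1=y_2+\Delta/(1+b)$. By (2),
$$A_1=\frac{b\,a_1\Delta}{1+b},\qquad A_2=-\frac{a_2\Delta}{1+b}=-e^{\pm it}A_1.$$
Hence $\widehat\mu=(a_1+a_2)\delta_{\widehat y_1}$ satisfies
$$|\mathscr F[\mu-\widehat\mu]|\le\frac{D(D+2t)}{2(1+1/b)}<2\varepsilon.$$

Under (6), take $\widehat\mu=(a_1+a_2)\delta_{y_2}$. The error is $|e^{i\Delta\omega}-1|\le2\sin(D/2)<2\varepsilon$. Both witnesses are positive if $a_1,a_2>0$. ∎

### B. Proof of Theorem II.2

Let a two-point measure in the window satisfy (3), and suppose that $B_{D/2}(y_j)$ contains neither of its atoms. Then $hD/2\le h|y_j-\widehat y_k|\le\pi/2$ for $k=1,2$. Lemma A.1 with $n=2$ and $|a_j|\ge1$ gives
$$\sin^2(hD/2)\,S\big(t+(1-2h)D\big)<2\varepsilon,$$
contrary to (7). Each of the two disjoint intervals therefore contains an atom, and so contains exactly one.

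Next, assume (8). In Lemma A.2 take $n=2$ and
$$\widehat y_1=y_2+\frac{3\Delta}{2},\qquad \widehat y_2=y_2+\frac{\Delta}{1+3b}.$$
These points are distinct because $|1+3b|\ge2$, and $\widehat y_1$ lies in neither of the open intervals $B_{D/2}(y_j)$. By (2),
$$A_1=-\frac{3b\,a_1D^2}{2(1+3b)},\qquad A_2=\frac{3a_2D^2}{2(1+3b)}=-e^{\pm it}A_1.$$
Hence
$$|\mathscr F[\mu-\widehat\mu]|\le\frac{D^2(D+3t)}{4(3+1/b)}<2\varepsilon.$$
If $a_1,a_2>0$, then $\widehat\mu$ has the same positive mass as $\mu$ and the same barycenter $y_2+\Delta/(1+\beta)$. This point lies strictly between $\widehat y_2$ and $\widehat y_1$, so both weights are positive.

Under (9), take
$$\widehat\mu=\Big(a_2+\frac{a_1}{2}\Big)\delta_{y_2}+\frac{a_1}{2}\,\delta_{y_1+\Delta}.$$
The error is $1-\cos(\Delta\omega)\le2\sin^2(D/2)<2\varepsilon$. The atom $y_1+\Delta$ lies outside both intervals, and the measure is positive if $a_1,a_2>0$. ∎

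### C. Proof of Corollary II.3

For $0<D<\pi$ and $0\le x\le\pi$, concavity gives
$$\sin\frac D2\ge\frac D\pi,\qquad \sin\frac D3\ge\frac{\sqrt3\,D}{2\pi},\qquad \sin\frac D6\ge\frac D{2\pi},\qquad S(x)\ge\frac x\pi. \tag{10}$$
The left side of (4) is thus at least $D(D+2t)/(2\pi^2)$. With $h=1/3$, the left side of (7) is at least $D^2(D+3t)/(12\pi^3)$. The last claim follows from (8), because $3+1/b\ge2$. ∎

## Appendix C. Proofs of Results in Sections III–V

### A. Lower Bounds

We have $D(D+2t)\le(D+t)^2$ and $D^2(D+3t)\le(D+t)^3$. Also, $8(3+1/b)$ is always at least $16$, and it exceeds $24$ when $b>0$. Hence (5) gives the lower bounds in Theorems III.1 and IV.1, and (8) gives those in Theorems III.2 and IV.3. The lower bounds in Theorems V.1 and V.2 are (6) and (9).

### B. Upper Bounds for Source-Number Detection

Since $S$ is nondecreasing, (4) holds as soon as $\sin^2(D/2)$ or $\sin(D/2)\sin t$ is at least $2(1+1/\beta)\varepsilon$. Note that $\kappa>2(1+1/\beta)\varepsilon$.

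*Theorem III.1.* The hypothesis gives $\sin^2(D/2)\ge2(1+1/\beta)\varepsilon$ directly.

*Theorem IV.1.* Here $t<\pi\sqrt\kappa$, so $D>\pi\sqrt\kappa$. By (10), $\sin^2(D/2)>\kappa$.

*Theorem V.1.* In the first case, $\sin(D/2)\sin t\ge\sin(D/3)\sin t\ge\kappa$. In the second, $\sin(D/2)\sin t\ge\sin(D/4)/\sqrt2\ge\kappa$.

### C. Upper Bounds for Location Estimation

Taking $h=1/3$ or $h=1/2$, we see that (7) holds as soon as $\sin^2(D/6)\sin(D/3)$ or $\sin^2(D/4)\sin t$ is at least $2\varepsilon$.

*Theorem III.2.* Since $\sin(D/6)\ge\frac12\sin(D/3)$, we have $\sin^2(D/6)\sin(D/3)\ge\frac14\sin^3(D/3)\ge2\varepsilon$.

*Theorem IV.3.* Here $D\ge\frac{17}{8}\pi\varepsilon^{1/3}$. By (10),
$$\sin^2\frac D6\,\sin\frac D3\ge\frac{\sqrt3}{8}\Big(\frac{17}{8}\Big)^3\varepsilon>2\varepsilon.$$

*Theorem V.2.* In the first case, $\sin^2(D/4)\sin t\ge\sin^2(D/6)\sin t\ge2\varepsilon$. In the second, $\sin t\ge1/2$ and $\cos^2(D/8)\ge1/2$, so
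$$\sin^2\frac D4\,\sin t=4\sin^2\frac D8\,\cos^2\frac D8\,\sin t\ge\sin^2\frac D8\ge2\varepsilon.$$

### D. Proof of Theorem IV.2

Let $\bar y=(y_1+y_2)/2$ and $g(s)=2\sin((t+s)/2)$. Since $\beta=1$ and $|\theta|=\pi-t$, there are a constant $c$ with $|c|=1$ and a fixed sign such that
$$\mathscr F[\mu](\omega)=c\,e^{i\bar y\omega}g(\pm D\omega).$$
The hypothesis $\sin t\ge2\varepsilon$ says that $D_*\le t$. Therefore $g$ is nonnegative and strictly increasing on $[-D_*,D_*]$, and
$$g(D_*)-g(-D_*)=4\cos(t/2)\sin(D_*/2)=4\varepsilon.$$

If $D\ge D_*$, then $|\mathscr F[\mu]|$ takes both values $g(\pm D_*)$ on $[-1,1]$. The transform of a measure with at most one atom has constant modulus, and no constant is at distance less than $2\varepsilon$ from both values. So (3) fails.

If $D<D_*$, let $M$ be the mean of the two values $g(\pm D_*)$. Then $|g(\pm D\omega)-M|<2\varepsilon$ for $|\omega|\le1$, so $cM\delta_{\bar y}$ satisfies (3). ∎
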